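\documentclass[a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathcal{Z}}
\def\Cost{\mathcal{C}}
\def\d{\mathrm{d}}
\def\Sd{\mathbb{S}^{d-1}}
\def\data{\pi_{\mathrm{data}}}
\def\KL{\mathrm{KL}}

\title{The InfoNCE loss and the cost of similarity search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings trained with the InfoNCE loss are usually searched through an index, which reads only part of the database. We show that the InfoNCE risk controls how much has to be read, for every data distribution and in every dimension. If the logarithmically normalised risk at temperature $\tau$ is $R$, an inverted file with $V$ random centroids reaches the positive sample after reading, in geometric mean, a fraction at most $\exp\{R+(1+o(1))/(4\tau^2\log V)\}$ of the database. The constant $1/4$ is optimal among all partitions. For indexes which store items in several lists, we find the exact worst-case exponent by which the fraction exceeds $e^R$ as $\tau\to0$. It is zero precisely when $\log(\text{lists probed per query})\times\log(\text{copies per item})\geq 1/(4\tau^2)$. When the two budgets are equal, we determine the worst-case cost at every value of the risk, and it has a phase transition. The upper bounds use indexes which are independent of the data. The lower bounds apply to indexes designed with full knowledge of the data distribution. As a consequence, training loss certifies the cost of search on unseen databases of arbitrarily large size.
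\end{abstract}

\section{Introduction}

A similarity search system has two parts. An embedding function, commonly trained with the InfoNCE loss \citep{oord2018}, decides which items are similar. An index then finds similar items without comparing the query with the whole database. The two parts have separate theories. Learning theory bounds the risk of the embedding and assumes that all similarities can be evaluated. The theory of nearest neighbour search bounds the work done by an index in terms of geometric conditions, such as a gap between near and far points, which training does not guarantee.

The present work asks whether the loss minimised in training already determines the cost of search. Our starting point is the analysis of \citet{whiteley2026}, who related the InfoNCE risk to the accuracy of a softmax search over unseen data. That search reads every item. We prove that the same risk bounds the logarithm of the \emph{fraction} of items which an index has to read, up to a penalty depending only on the temperature and the size of the index, and we find the smallest possible penalty.

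\subsection{Interpretations of InfoNCE}

The InfoNCE risk has been interpreted through mutual information \citep{oord2018}, alignment and uniformity \citep{wang2020}, and cross-entropy between conditional distributions \citep{zimmermann2021}. \citet{whiteley2026} showed that with $k$ negative samples it lies within $O(1/k)$ of the expected cross-entropy between an idealised search and the learned softmax search. Softmax losses are also known to control rank-based measures of accuracy \citep{bruch2019}, and \citet{li2026} proved a calibration inequality for an AUC-type retrieval criterion. All these results concern accuracy when similarities are computed exhaustively. Among other resources, \citet{bangachev2026} study the embedding dimension needed for retrieval, and \citet{xiao2026} studies binary quantisation of contrastive embeddings through their covariance structure. We know of no earlier bound on the cost of an index in terms of a contrastive risk.

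\subsection{Analysis of indexes for similarity search}

Inverted files and product codes \citep{jegou2011} place each item in one cell. Locality-sensitive hashing \citep{indyk1998} and filtering \citep{becker2016} place it in many. The trade-off between space and query time for spherical filters was worked out by \citet{laarhoven2015}, \citet{christiani2017} and \citet{andoni2017}. For a neighbour planted among random points, this trade-off is optimal among list-based methods by hypercontractivity \citep{andoni2017,christiani2017}, in a line of argument going back to \citet{motwani2007}. \citet{dubiner2010} gave information-theoretic bounds for data with independent coordinates, and \citet{ahle2017} gave algorithms which adapt to the distances around the query.

The closest earlier work is on kernel density estimation by hashing \citep{charikar2017,charikar2020}. \citet{charikar2020} observed that the value of a Gaussian kernel sum limits the number of points at each distance from the query, and used this to estimate a density $\mu$ in time about $\mu^{-0.173}$ with data-dependent filters. We borrow the idea of comparing collision probabilities with kernel weights. Our problem differs in that the hypothesis is only an average of a loss over queries, the task is to reach a particular item, and we seek matching upper and lower bounds.

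\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} defines an index and its cost $\Cost$, the expected logarithm of the fraction of the database read before the positive sample is reached.
\item Section \ref{sec:partition} treats indexes which store each item once. Theorem \ref{thm:centroid} bounds $\Cost$ by the InfoNCE risk plus an explicit penalty, with no unspecified constants. Theorem \ref{thm:partition_lower} shows that no partition has an asymptotically smaller penalty.
\item Section \ref{sec:overlap} contains the main result, theorem \ref{thm:main}, for indexes with overlapping lists. It gives the exact worst-case exponent of the penalty for all budgets, and the exact worst-case exponent of the cost at every value of the risk for equal budgets.
\item Section \ref{sec:discussion} bounds the cost of nearest neighbour search on unseen data by the empirical risk, and states what remains open. The proofs are collected in the appendix.
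\end{itemize}
The indexes are assembled from known components, and the lower bounds rest on classical Gaussian inequalities. The contribution is the set of sharp laws connecting them to the InfoNCE risk.

\subsection{Notation}

The input space $\Z$ is a measurable space, $\Sd$ is the unit sphere in $\R^d$ with $d\geq2$, and $\gamma$ is the standard Gaussian measure on $\R^d$. All sets and maps are measurable. We write $a\wedge b$ for the minimum, $s^+=\max(s,0)$, and $\KL$ for Kullback--Leibler divergence. Logarithms are natural.

\section{Contrastive learning and indexed search}\label{sec:setup}

\subsection{Preliminaries}

We use the model of \citet{whiteley2026}. Let $\data$ be a probability measure on $\Z$, let $M$ be a Markov kernel on $\Z$, and let $\phi:\Z\to\Sd$ be an embedding function. Draw a query $Z\sim\data$, a positive sample $\xi_0\sim M(Z,\cdot)$ and, independently, $\xi_1,\xi_2,\ldots$ i.i.d.\ from $\data$. Put $s_j\coloneqq\langle\phi(Z),\phi(\xi_j)\rangle$. The population InfoNCE risk with $k$ negative samples and temperature $\tau>0$ is
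\[
R(\phi;k,\tau)\coloneqq\E\left[\log\sum_{j=0}^k e^{(s_j-s_0)/\tau}\right]-\log k.
\]
The database is $\xi_0,\ldots,\xi_m$, where $m\geq1$. We call $(\Z,\data,M,\phi,m)$ an \emph{instance}, and write $\mathcal{D}\coloneqq(Z,\xi_0,\ldots,\xi_m)$. For $t\in\{0,\ldots,m\}$ define
\begin{equation}\label{eq:Lambda}
\Lambda_t\coloneqq\log\left(\frac1{m+1}\sum_{j=0}^m e^{(s_j-s_t)/\tau}\right),\qquad
\Lambda_t^+\coloneqq\log\left(\frac1{m+1}\sum_{j=0}^m e^{(s_j^+-s_t^+)/\tau}\right).
\end{equation}
Then $\E[\Lambda_0]\leq R(\phi;m,\tau)$, and $(m+1)e^{\Lambda_t}$ is the reciprocal of the probability that a softmax search returns $\xi_t$.

An \emph{index} consists of:
\begin{itemize}
\item finitely many sets $B_i\subset\Z$, where list $i$ holds the database items which lie in $B_i$;
\item a rule assigning to each query a sequence of distinct lists, to be probed in that order.
\end{itemize}
An index may be random, but is independent of $\mathcal{D}$. Its number of \emph{probes} is the expected length of the sequence assigned to $Z$, and its number of \emph{copies} is $\E\sum_i\data(B_i)$.

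Let $W_t$ be the total number of entries in the lists probed by $Z$, up to and including the first list which holds $\xi_t$. Repeated items are counted each time. We truncate $W_t$ at $m+1$, and set $W_t=m+1$ if no probed list holds $\xi_t$. With $\star$ denoting the first $j\leq m$ which maximises $s_j$, the costs of reaching the positive sample and the nearest neighbour are
\[
\Cost\coloneqq\E\left[\log\frac{W_0}{m+1}\right],\qquad \Cost_\star\coloneqq\E\left[\log\frac{W_\star}{m+1}\right].
\]

\subsection{Discussion of the setup}

\begin{itemize}[leftmargin=*]
\item The definition is an ordered version of the list-of-points model of \citet{andoni2017}. It covers inverted files, multi-probe hashing and filters. The index may depend arbitrarily on the instance, so it may be learned from any amount of training data, and it may use raw inputs as well as embeddings. The unseen items are inserted afterwards.
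\item Truncation reflects the option of switching to a linear scan after $m+1$ reads, which at most doubles the work.
\item The risk is the expectation of a logarithm, so we measure work on the same scale: $e^{\Cost}$ is the geometric mean of the fraction read.
\item Our upper bounds assume nothing about $M$. It need not preserve $\data$ or have a density with respect to it. The kernels in our lower bound examples have both properties.
\end{itemize}

\section{Search cost interpretation of the InfoNCE loss}\label{sec:partition}

\subsection{Relating population risk to the cost of an inverted file}

Algorithm \ref{alg:centroid} with $h=1$ is an inverted file with random centroids. With large $h$ it is a code of $h\log_2V$ bits per item, and $W_t$ is the number of items which have to be re-ranked exactly in order to include $\xi_t$. Estimating a correlation from the location of a Gaussian maximum is a known device \citep{hadar2019,pham2021}.

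\begin{algorithm}[ht]
\caption{Random centroid index}\label{alg:centroid}
\begin{algorithmic}
\STATE {\bf inputs}: embedding function $\phi$; integers $h\geq1$ and $V\geq2$.
\STATE -- draw $g_{l,c}\sim\gamma$ independently, for $l\leq h$ and $c\leq V$
\STATE -- store $\xi$ in the list labelled $(c_1,\ldots,c_h)$, where $c_l$ maximises $\langle g_{l,c},\phi(\xi)\rangle$ over $c$
\STATE -- given a query $z$, probe the lists in decreasing order of $\sum_{l}\langle g_{l,c_l},\phi(z)\rangle$
\end{algorithmic}
\end{algorithm}

Let $\mu_V$ be the expected maximum of $V$ independent standard normal variables, and put $v\coloneqq h\mu_V^2/2$. Since $\mu_V^2\sim2\log V$ as $V\to\infty$, $v$ is asymptotic to the logarithm of the number of lists.

\begin{thm}\label{thm:centroid}
For any instance, $\tau>0$ and $t\in\{0,\ldots,m\}$, the index of algorithm \ref{alg:centroid} satisfies
\begin{equation}\label{eq:pointwise}
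\E\left[\left.\log\frac{W_t}{m+1}\,\right|\mathcal{D}\right]\leq\Lambda_t+\frac1{4\tau^2v}.
\end{equation}
Consequently
\[
\Cost\leq R(\phi;m,\tau)+\frac1{4\tau^2v}.
\]
Moreover, if $R(\phi;m,\tau)\leq-\delta/\tau$ with $0<\delta\leq1/(2\tau v)$, then $\Cost\leq-v\delta^2$.
\end{thm}

The index does not use $\tau$, and the penalty does not involve $d$ or $m$. With $h=1$, $V=2^{16}$ and $\tau=0.1$ the penalty is about $2.7$. With a $64$-byte code ($h=64$, $V=256$) and $\tau=0.05$ it is about $0.4$.

Inequality \eqref{eq:pointwise} holds for every fixed query and database. The average of $\Lambda_t$ under the weights of the idealised search of \citet[sec.~3.3]{whiteley2026} is exactly the empirical cross-entropy defined there. That cross-entropy, plus the penalty, therefore bounds the expected log-fraction of the database read before reaching the item which the idealised search selects.

\subsection{Lower bounds}

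We first show that the term $R$ cannot be improved on any instance where the embedding fits the positive samples well. Let $Q_\tau^\phi(z,\d z')\propto e^{\langle\phi(z),\phi(z')\rangle/\tau}\data(\d z')$. By \citet[Prop.~1]{whiteley2026}, $R(\phi;k,\tau)$ converges as $k\to\infty$ to the integrated cross-entropy between $M$ and $Q_\tau^\phi$, which we denote by $R(\phi;\infty,\tau)$. Hence
\[
I\coloneqq\int\KL[M(z,\cdot)\|\data]\,\data(\d z)=-R(\phi;\infty,\tau)+\int\KL[M(z,\cdot)\|Q_\tau^\phi(z,\cdot)]\,\data(\d z).
\]
The next bound is of a standard information-theoretic type; compare \citet{dubiner2010}.

\begin{prop}\label{prop:info}
For any instance and any index, $\Cost\geq-I-1-\log(3+2I)$.
\end{prop}

If $M=Q_\tau^\phi$ then $I\leq2/\tau$, so no index of any size has cost below $R(\phi;\infty,\tau)-1-\log(3+4/\tau)$.

The penalty cannot be improved either. The \emph{Gaussian instance} with correlation $\rho\in[0,1)$ has $\Z=\R^d$, $\data=\gamma$, $M(z,\cdot)=\mathcal{N}(\rho z,(1-\rho^2)\mathrm{Id})$ and $\phi(z)=z/\|z\|_2$. Lemma \ref{lem:gaussian} shows that as $d\to\infty$ its risk tends to $\log(1/m+e^{-\rho/\tau})$, and that no embedding has a risk below this limit. So the difficulty of this instance is not caused by poor training.

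\begin{thm}\label{thm:partition_lower}
On the Gaussian instance, any index whose sets $B_i$ partition $\Z$ into at most $N$ cells satisfies
\[
\Cost\geq-\rho^2\log N-1-\log(3+2\rho^2\log N).
\]
In particular, suppose $\log N>1/(2\tau)$, and put $\rho=1/(2\tau\log N)$ and $P=1/(4\tau^2\log N)$. For $m\geq e^{1/\tau}$ and all large enough $d$, every such index satisfies
\[
\Cost\geq R(\phi;m,\tau)+P-2-\log(3+2P).
\]
\end{thm}

Thus the worst-case penalty for $N$ cells is $1/(4\tau^2\log N)$ to leading order, whenever this quantity is large and $\log N>1/(2\tau)$. Halving the temperature quadruples the code length needed for a given penalty.

\section{Worst-case analysis of overlapping lists}\label{sec:overlap}

\subsection{The optimal exponent}

We now allow $e^{a/\tau}$ probes and $e^{b/\tau}$ copies, where $a,b>0$ are fixed. Call an index within these budgets \emph{admissible}. For $\delta\in(0,1)$, the cost which can be guaranteed from a risk of at most $-\delta/\tau$ is
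\[
\Cost_\tau(\delta)\coloneqq\sup_{\substack{\text{instances with}\\R(\phi;m,\tau)\leq-\delta/\tau}}\ \ \inf_{\text{admissible indexes}}\ \Cost.
\]
Note that the index is chosen after the instance. Define
\[
J(r)\coloneqq\frac{(a+b)r^2+2\sqrt{ab}\,r}{1-r^2},\quad 0\leq r<1,\qquad\qquad\Delta\coloneqq\max_{0\leq r<1}\{r-J(r)\},
\]
and let $\delta_*$ be the maximiser. The function $J$ is a reparameterisation of the trade-off of \citet{andoni2017} for random instances. It is increasing and strictly convex, with $J'(0)=2\sqrt{ab}$. Hence $\Delta=0$ if and only if $4ab\geq1$.

\begin{thm}\label{thm:main}
Fix $a,b>0$ and let $\tau\to0$.
\begin{enumerate}[label=(\roman*)]
\item There is an admissible index such that, uniformly over all instances,
\[
\Cost\leq R(\phi;m,\tau)+\frac\Delta\tau+O\left(\log\frac1\tau\right).
\]
\item If $4ab\geq1$, then $\tau\Cost_\tau(\delta)\to-\delta$ for all $\delta\in(0,1)$. If $4ab<1$, then $\tau\Cost_\tau(\delta)\to-J(\delta)$ for all $\delta\in(0,\delta_*]$. In either case the constant $\Delta$ in (i) is optimal.
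\item If $a=b<1/2$, then $\tau\Cost_\tau(\delta)\to-\Psi(\delta)$ for all $\delta\in(0,1)$, where, with $\delta_1\coloneqq(1-2a)/(1+2a)$,
\[
\Psi(\delta)\coloneqq
\begin{cases}
\dfrac{2a\delta}{1-\delta},&\delta\leq\delta_1,\\[2ex]
\delta-\dfrac{(1-2a)^2}{8a}(1-\delta),&\delta\geq\delta_1.
\end{cases}
\]
\end{enumerate}
All the upper bounds are attained by one index, which sees inputs only through $\phi$ and does not depend on $\data$, $M$, $m$ or $\delta$.
\end{thm}

Several consequences are worth noting.
\begin{itemize}
\item The fraction $e^R$ is attainable on all instances, up to a power of $1/\tau$, if the budgets satisfy
\[
\log(\text{probes})\times\log(\text{copies})\geq\frac1{4\tau^2}.
\]
Below this hyperbola, some instances force the loss of a factor exponential in $1/\tau$.
\item For $a=b\leq1/2$ we have $\Delta=(1-\sqrt{2a})^2$, which equals $a$ when $a=3-2\sqrt2\approx0.172$. So probes, copies and the excess factor in the number of reads can all be held to $e^{(3-2\sqrt2+o(1))/\tau}$, whatever the size of the database. No smaller constant has this property.
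\item The two branches of $\Psi$ come from different worst cases. Below $\delta_1$, the hardest data are Gaussian with correlation $\delta$. Above $\delta_1$, they are a mixture of Gaussian data with correlation $\delta_1$ and perfectly collapsed clusters.
\item Suppose $\tau\log m\to\delta\in(0,1/2]$ and the unnormalised loss $R(\phi;m,\tau)+\log m$ is $o(\log m)$. Taking $a=b=\delta(1-\delta)/(1+\delta)$ in (iii), the probes, the copies and the geometric mean of $W_0$ are all at most $m^{(1-\delta)/(1+\delta)+o(1)}$. A small loss thus gives the same sublinear exponent as a neighbour of correlation $\tau\log m$ planted in white noise.
\end{itemize}

\subsection{An index which attains the bounds}

The building block is the Gaussian filter of \citet{christiani2017} and \citet{andoni2017}. Given $\rho\in[0,1)$ and $x,y>0$, put
\[
\alpha\coloneqq\frac{y+\rho x}{\sqrt{1-\rho^2}},\qquad\alpha'\coloneqq\frac{x+\rho y}{\sqrt{1-\rho^2}},\qquad\Gamma(s)\coloneqq\mathbb{P}(X\geq\alpha,\,X'\geq\alpha'),
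\]
where $X,X'$ are standard normal with correlation $s$. A \emph{$(\rho,x,y)$-family} consists of a Poisson number, with mean $2/(\tau\Gamma(\rho))$, of independent vectors $g\sim\gamma$. A query $z$ \emph{passes} $g$ if $\langle g,\phi(z)\rangle\geq\alpha$, and an item $\xi$ passes $g$ if $\langle g,\phi(\xi)\rangle\geq\alpha'$.

The similarity of the positive sample is unknown, so algorithm \ref{alg:ladder} runs down a ladder of values of $\rho$. The factor $\theta$ reduces the budgets on the upper levels. This prevents items which are closer to the query than the target from being read too often.

\begin{algorithm}[ht]
\caption{Ladder index}\label{alg:ladder}
\begin{algorithmic}
\STATE {\bf inputs}: $\phi$; $a,b,\tau>0$; integers $h,H\geq1$ such that $\epsilon\coloneqq4h\tau\log(1/\tau)/(a\wedge b)\in(0,1)$.
\FOR{each level $\rho=1-1/H,\,1-2/H,\ldots,0$,}
\STATE -- set $\theta=1\wedge\frac{1-\rho^2}{2\sqrt{ab}}$, $\;x^2=\frac{2(1-\epsilon)\theta a}{h\tau}$, $\;y^2=\frac{2(1-\epsilon)\theta b}{h\tau}$
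\STATE -- draw $h$ independent $(\rho,x,y)$-families
\STATE -- for each choice of one vector from every family, make a list of the items which pass all $h$
\ENDFOR
\STATE Given a query, take the levels in the order above, and probe each list whose $h$ vectors it passes.
\end{algorithmic}
\end{algorithm}

Define $G(\delta)\coloneqq0$ for $\delta<0$, and
\[
G(\delta)\coloneqq\min_{0\leq s\leq\delta}\left\{s+J\left(\frac{\delta-s}{1-\delta s}\right)\right\},\qquad0\leq\delta<1.
\]

\begin{prop}\label{prop:ladder}
Let $(h,H)$ be $(1,\lceil1/\tau\rceil)$ or $(\lceil\tau^{-2/3}\rceil,\lceil\tau^{-1/3}\rceil)$. There are $C,\tau_0>0$, depending only on $a,b$, such that for $\tau\leq\tau_0$ the ladder index is admissible and, for any instance and any $t\in\{0,\ldots,m\}$,
\[
\E\left[\left.\frac{W_t}{m+1}\,\right|\mathcal{D}\right]\leq\tau^{-Ch}\exp\left\{-\frac1\tau\,G\left(-\tau\Lambda_t^+-\frac1H\right)\right\}.
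\]
With the second choice of $(h,H)$, the expected number of Gaussian vectors drawn is $\exp\{O(\tau^{-2/3})\}$.
\end{prop}

The first choice gives the error term in theorem \ref{thm:main}(i). The second, which uses products of filters in the manner of \citet{becker2016} and \citet{christiani2017}, replaces that term by $O(\tau^{-2/3}\log(1/\tau))$ and makes the lists easy to locate. The query is compared with every Gaussian vector, its lists are enumerated as Cartesian products, and the non-empty lists are kept in a hash table. The exponents in theorem \ref{thm:main} are then also attained in running time, which is $d\,e^{o(1/\tau)}$ times the number of lists and entries visited.

Proposition \ref{prop:ladder} involves $\Lambda_t^+$, whereas the risk involves $\Lambda_0$. For a single query they can differ by about $1/\tau$, because negative similarities lower the loss. The next result shows that this cannot happen on average when queries and items share an embedding function and a distribution.

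\begin{prop}\label{prop:negative}
For any instance and $\tau>0$, $\;\E[\Lambda_0^+]\leq R(\phi;m,\tau)+\log\{1+e(1+1/\tau)\}$.
\end{prop}

\subsection{Instances which attain the bounds}

\begin{prop}\label{prop:mixture}
Fix $a,b>0$, $p\in(0,1]$ and $\rho\in[0,1)$. For all small enough $\tau$ there is an instance such that
\[
R(\phi;m,\tau)\leq-\frac{p\rho+1-p}\tau+2,
\]
and on which every admissible index satisfies
\[
\Cost\geq-\frac{pJ(\rho)+1-p}\tau-O\left(\log\frac1\tau\right).
\]
The implied constant depends only on $a,b,p,\rho$. When $p=1$ the instance is the Gaussian instance.
\end{prop}

On the Gaussian instance with $\rho>0$ and $m$ fixed, $\mathbb{P}(\star\neq0)\to0$ as $d\to\infty$. Since $|\Cost-\Cost_\star|\leq\mathbb{P}(\star\neq0)\log(m+1)$ for every index, the lower bounds obtained from this instance also apply to nearest neighbour search.

\section{Discussion}\label{sec:discussion}

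\paragraph{A generalisation bound for the cost of search.} A database is usually much larger than the number $k$ of negative samples used in training. For nearest neighbour search, this discrepancy adds only $\log2$ to our bounds. Let $\widehat R_n(\phi;k,\tau)$ be the empirical counterpart of $R(\phi;k,\tau)$, computed from $n$ i.i.d.\ training tuples. Let $\widehat{\mathfrak R}_n$ be the empirical Rademacher complexity of the InfoNCE loss over a class $\Phi$ of embedding functions. \citet[Prop.~3]{whiteley2026} shows that with probability at least $1-\eta$, for all $\phi\in\Phi$,
\begin{equation}\label{eq:uniform}
R(\phi;k,\tau)\leq\widehat R_n(\phi;k,\tau)+2\widehat{\mathfrak R}_n+\frac{12}\tau\sqrt{\frac{\log(2/\eta)}{2n}}.
\end{equation}

\begin{thm}\label{thm:combined}
With probability at least $1-\eta$ over the training tuples, for all $\phi\in\Phi$ and all $m\geq k$,
\[
\underbrace{\Cost_\star}_{\mathrm{search\;cost}}\leq\underbrace{\widehat R_n(\phi;k,\tau)}_{\mathrm{empirical\;risk}}+\underbrace{2\widehat{\mathfrak R}_n+\frac{12}\tau\sqrt{\frac{\log(2/\eta)}{2n}}}_{\mathrm{generalisation\;error}}+\underbrace{\frac1{4\tau^2v}}_{\mathrm{index\;penalty}}+\log2,
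\]
where the index is that of algorithm \ref{alg:centroid}. For algorithm \ref{alg:ladder} with $(h,H)=(1,\lceil1/\tau\rceil)$ and $\tau\leq\tau_0$, the same holds with index penalty $\Delta/\tau+O(\log(1/\tau))$.
\end{thm}

No domination assumption on $M$ is needed, and there is no finite-$k$ bias term involving $e^{2/\tau}$. The ladder index also has a stopping rule. Stop after the first level $\rho$ by which an item of similarity at least $\rho$ has been read, and use a linear scan if there is no such level. By \eqref{eq:miss} in the appendix, the best item read is then a nearest neighbour with probability at least $1-e^{-1/\tau}$.

\paragraph{The role of the temperature.} \citet{whiteley2026} points out that a high temperature limits which kernels $M$ can be fitted. Our results identify what is gained in return: at a higher temperature, a given risk can be converted into search speed by a smaller index. For a fixed index size, theorem \ref{thm:combined} gives a computable penalty to add to the risk when temperatures are compared.

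\paragraph{Separate query and item encoders.} The proofs of theorem \ref{thm:centroid} and proposition \ref{prop:ladder} apply to arbitrary unit vectors, so these results hold when queries and items have different encoders or distributions. The shared encoder enters our upper bounds only through proposition \ref{prop:negative}.

\paragraph{Open questions.} When $a\neq b$, $4ab<1$ and $\delta>\delta_*$, we have bounds on $\tau\Cost_\tau(\delta)$ but have not determined its limit. Our worst-case instances have high dimension, and smaller penalties may be possible when $d$ is comparable to $1/\tau$. Finally, the lower bounds do not cover structures built from the database itself, such as neighbourhood graphs.

\appendix

\section{Proofs and supporting results for section \ref{sec:partition}}

\begin{proof}[Proof of theorem \ref{thm:centroid}]
Condition on $\mathcal{D}$. Let $Y_j\coloneqq\sum_l\langle g_{l,c_l},\phi(Z)\rangle$, where $(c_1,\ldots,c_h)$ labels the list holding $\xi_j$. Write $\phi(Z)=s_j\phi(\xi_j)+(1-s_j^2)^{1/2}u$, with $u$ a unit vector orthogonal to $\phi(\xi_j)$. The label is determined by the variables $\langle g_{l,c},\phi(\xi_j)\rangle$, which are independent of the variables $\langle g_{l,c},u\rangle$. So $Y_j$ is a sum of $h$ independent copies of
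\[
s_jX_{\max}+(1-s_j^2)^{1/2}X,
\]
where $X_{\max}$ is the maximum of $V$ independent standard normal variables and $X$ is an independent standard normal variable. The maximum is a $1$-Lipschitz function, so $\E[e^{\lambda(X_{\max}-\mu_V)}]\leq e^{\lambda^2/2}$ for all $\lambda\in\R$ \citep[Thm.~5.5]{boucheron2013}. Hence
\[
\E[Y_j]=h\mu_Vs_j,\qquad\E[e^{\lambda Y_j}]\leq e^{\lambda h\mu_Vs_j+h\lambda^2/2}.
\]
Every item counted in $W_t$ has $Y_j\geq Y_t$, so $W_t\leq\sum_je^{\lambda(Y_j-Y_t)}$ for $\lambda>0$. By Jensen's inequality,
\[
\E[\log W_t]\leq\log\sum_j\E[e^{\lambda Y_j}]-\lambda\E[Y_t]\leq\log\sum_je^{\lambda h\mu_V(s_j-s_t)}+\frac{h\lambda^2}2.
\]
The choice $\lambda=1/(\tau h\mu_V)$ gives \eqref{eq:pointwise}. Taking $t=0$ and integrating gives the second claim.

For the last claim, put $c\coloneqq2\tau v\delta\in(0,1]$ and apply \eqref{eq:pointwise} at temperature $\tau/c$. By concavity of $x\mapsto x^c$, the value of $\Lambda_0$ at that temperature is at most $c$ times its value at $\tau$. Therefore $\Cost\leq-c\delta/\tau+c^2/(4\tau^2v)=-v\delta^2$.
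\end{proof}

\begin{lem}\label{lem:count}
If $X_1,\ldots,X_k$ are i.i.d.\ with values in $[0,1]$ and mean $w$, then
\[
\E\left[\log\Big(1+\sum_{j=1}^kX_j\Big)\right]\geq\log\max\{1,(k+1)w\}\geq\log(1+kw)-\log2.
\]
\end{lem}
\begin{proof}
We may assume $w>0$. Convexity gives $u^{X_j}\leq1-X_j+X_ju$ for $u\in(0,1]$. So, with $S=\sum_jX_j$,
\[
\E\left[\frac1{1+S}\right]=\int_0^1\E[u^S]\,\d u\leq\int_0^1(1-w+wu)^k\,\d u\leq\frac1{(k+1)w}.
\]
Jensen's inequality and $S\geq0$ give the first bound. The second holds because the maximum of two numbers is at least their average.
\end{proof}

\begin{lem}\label{lem:info}
For a deterministic index, let $U(\xi)\coloneqq\{i:\xi\in B_i\}$, and let $I_U$ be the Kullback--Leibler divergence of the law of $(Z,U(\xi_0))$ from that of $(Z,U(\xi_1))$. Then $\Cost\geq-I_U-1-\log(3+2I_U)$.
\end{lem}
\begin{proof}
We may assume $I_U<\infty$. Let $A(z,\xi)$ be the union of the sets $B_i$ probed by $z$, up to and including the first which contains $\xi$. If there is none, let $A(z,\xi)=\Z$. Put $F(z,\xi)\coloneqq\data(A(z,\xi))$, which is a function of $(z,U(\xi))$. Since $W_0\geq1+\#\{1\leq j\leq m:\xi_j\in A(Z,\xi_0)\}$, lemma \ref{lem:count} gives $\Cost\geq-x$, where $x\coloneqq\E[-\log F(Z,\xi_0)]$.

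For fixed $z$ the sets $A(z,\xi)$ are nested and finite in number, and $\xi\in A(z,\xi)$. Hence $\mathbb{P}(F(Z,\xi_1)\leq u)\leq u$ for $u\in[0,1]$, and so $\E[F(Z,\xi_1)^{-c}]\leq1/(1-c)$ for $c\in[0,1)$. The Donsker--Varadhan inequality now gives
\[
cx\leq I_U-\log(1-c).
\]
Taking $c=1/2$ shows $x\leq2I_U+2$. Taking $c=x/(1+x)$ then shows $x-1\leq I_U+\log(1+x)\leq I_U+\log(3+2I_U)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:info}]
Condition on the index and apply lemma \ref{lem:info}. The data processing inequality gives $I_U\leq I$.
\end{proof}

\begin{lem}\label{lem:gaussian}
On the Gaussian instance, with $m$ and $\tau$ fixed, $R(\phi;m,\tau)\to\log(1/m+e^{-\rho/\tau})$ as $d\to\infty$. For every $d$, every embedding $\psi$ of $\R^d$ into a unit sphere has $R(\psi;m,\tau)\geq\log(1/m+e^{-\rho/\tau})$.
\end{lem}
\begin{proof}
By the law of large numbers, $s_0\to\rho$ and $s_j\to0$ for $j\geq1$, in probability. Bounded convergence gives the limit. For a general $\psi$, put $q\coloneqq\|\E\psi(Z)\|_2^2$. Then $\E[s_1]=q$. Since $M$ multiplies Hermite polynomials of degree $l$ by $\rho^l$, we have $\E[s_0]\leq q+\rho(1-q)\leq q+\rho$. Jensen's inequality for the log-sum-exp function gives the lower bound.
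\end{proof}

\begin{proof}[Proof of theorem \ref{thm:partition_lower}]
The kernel $M$ is reversible with respect to $\gamma$, and $\KL[\nu M\|\gamma]\leq\rho^2\KL[\nu\|\gamma]$ for every probability measure $\nu$. This is the decay of entropy along the Ornstein--Uhlenbeck semigroup \citep[Thm.~5.2.1 and Prop.~5.5.1]{bakry2014}. Condition on the index, and let $\nu_i$ be $\gamma$ conditioned on $B_i$, omitting null cells. Given $\xi_0\in B_i$, the query has law $\nu_iM$. Thus
\[
I_U=\sum_i\gamma(B_i)\KL[\nu_iM\|\gamma]\leq\rho^2\sum_i\gamma(B_i)\log\frac1{\gamma(B_i)}\leq\rho^2\log N,
\]
and lemma \ref{lem:info} gives the first claim. For the second, $\rho^2\log N=P$ and $\rho/\tau=2P$. By lemma \ref{lem:gaussian}, $R(\phi;m,\tau)\leq-2P+1$ for large $d$.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:overlap}}

\subsection{Upper bounds}

\begin{lem}\label{lem:filter}
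Consider a $(\rho,x,y)$-family, and put $\lambda\coloneqq2/\tau$ and $\kappa\coloneqq2\pi\lambda(1+\alpha)(1+x)$. Let $K(s)$ be the expected number of vectors passed by both a query and an item whose similarity is $s$.
\begin{enumerate}[label=(\roman*)]
\item In expectation, a query passes at most $\sqrt{2\pi}\lambda(1+x)e^{x^2/2}$ vectors, an item passes at most $\sqrt{2\pi}\lambda(1+y)e^{y^2/2}$, and the family has at most $\kappa e^{(\alpha^2+x^2)/2}$ members.
\item $K$ is non-decreasing. If $s\geq\rho$, the probability that no vector is passed by both is at most $e^{-\lambda}$.
\item For all $s\in[-1,1]$, $\;K(s)\leq\kappa\exp\{xy(s-\rho)/(1-\rho^2)\}$.
\item For $s\in[0,\rho]$ and $r\coloneqq(\rho-s)/(1-\rho s)$,
\[
K(s)\leq\kappa\exp\left\{-\frac{(x^2+y^2)r^2+2xyr}{2(1-r^2)}\right\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $T$ be the standard normal tail function. We use the standard bound $T(u)\geq e^{-u^2/2}/(\sqrt{2\pi}(1+u))$ for $u\geq0$. Note that $\alpha'=\rho\alpha+x\sqrt{1-\rho^2}$ and $\alpha=\rho\alpha'+y\sqrt{1-\rho^2}$. Writing $X'=\rho X+\sqrt{1-\rho^2}X''$ with $X''$ independent of $X$, and then exchanging the roles of $X$ and $X'$, we get
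\[
\Gamma(\rho)\geq T(\alpha)T(x),\qquad\Gamma(\rho)\geq T(\alpha')T(y).
\]
The three expectations in (i) are $\lambda T(\alpha)/\Gamma(\rho)$, $\lambda T(\alpha')/\Gamma(\rho)$ and $\lambda/\Gamma(\rho)$, so (i) follows. The number of vectors passed by both is Poisson with mean $K(s)=\lambda\Gamma(s)/\Gamma(\rho)$, and $\Gamma$ is non-decreasing by Slepian's inequality. This proves (ii).

For $q\in[0,\rho]$, the numbers $u\coloneqq(\alpha-q\alpha')/(1-q^2)$ and $u'\coloneqq(\alpha'-q\alpha)/(1-q^2)$ are positive. Therefore
\begin{equation}\label{eq:chernoff}
\Gamma(s)\leq\E\left[e^{u(X-\alpha)+u'(X'-\alpha')}\right]=\exp\left\{-\frac{\alpha^2}2-\frac{(\alpha'-q\alpha)^2}{2(1-q^2)}+uu'(s-q)\right\}.
\end{equation}
For $q=\rho$ we have $(\alpha'-q\alpha)^2/(1-q^2)=x^2$ and $uu'=xy/(1-\rho^2)$. For $q=s$, the identity $(1-\rho^2)(1-s^2)=(1-\rho s)^2(1-r^2)$ gives
\[
\frac{(\alpha'-s\alpha)^2}{1-s^2}=\frac{(x+ry)^2}{1-r^2}=x^2+\frac{(x^2+y^2)r^2+2xyr}{1-r^2}.
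\]
Multiplying \eqref{eq:chernoff} by $\lambda/\Gamma(\rho)\leq\kappa e^{(\alpha^2+x^2)/2}$ gives (iii) and (iv).
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:ladder}]
Throughout, $\tau$ is small and constants depend only on $a,b$. For both choices of $(h,H)$ we have $\epsilon\to0$ as $\tau\to0$.

\emph{Budgets.} On every level, $x,y=O(\tau^{-1/2})$ and $\alpha\leq(x+y)\sqrt H=O(1/\tau)$. Hence $\kappa\leq\tau^{-3}$. By lemma \ref{lem:filter}(i) and independence of the $h$ families, the number of probes is at most $H\tau^{-2h}e^{(1-\epsilon)a/\tau}$. This is at most $e^{a/\tau}$, because $H\leq\tau^{-2}$ and $e^{\epsilon a/\tau}\geq\tau^{-4h}$. The same argument applies to copies. Also $\alpha^2+x^2=O(H/(h\tau))$, which proves the final assertion of the proposition.

\emph{Collisions on one level.} Let $K_\rho(s)=K(s)^h$ be the expected number of lists on level $\rho$ shared by a query and an item with similarity $s$. Put $\sigma\coloneqq2\theta\sqrt{ab}/(1-\rho^2)\leq1$. By parts (iii) and (iv) of lemma \ref{lem:filter},
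\[
K_\rho(s)\leq\tau^{-3h}e^{(1-\epsilon)\sigma(s-\rho)/\tau}\quad\text{for all }s,\qquad K_\rho(s)\leq\tau^{-3h}e^{-(1-\epsilon)\theta J(r)/\tau}\quad\text{for }0\leq s\leq\rho,
\]
where $r=(\rho-s)/(1-\rho s)$. At least one of $\sigma$ and $\theta$ equals $1$. So, with $\kappa'\coloneqq\tau^{-3h}e^{\epsilon/\tau}=\tau^{-O(h)}$,
\begin{equation}\label{eq:level}
K_\rho(s)\leq
\begin{cases}
\kappa'e^{(s-\rho)/\tau},&s\geq\rho,\\
\kappa'e^{-[(\rho-s)\wedge J(r)]/\tau},&0\leq s\leq\rho.
\end{cases}
\end{equation}
We claim that for $0<\delta\leq\rho$ and $s\in[0,1]$,
\begin{equation}\label{eq:claim}
K_\rho(s)\leq\kappa'e^{-G(\delta)/\tau}\left(1+e^{(\delta+s-\rho)/\tau}\right).
\end{equation}
Note that $G(\delta)\leq\delta$, and put $u\coloneqq\rho-s$. There are three cases.
\begin{itemize}
\item If $u\leq0$, the claim follows from the first line of \eqref{eq:level}.
\item If $0<u\leq\delta$, then $r=u/(1-\rho(\rho-u))\geq u/(1-\delta(\delta-u))$. Using the point $\delta-u$ in the minimum defining $G$ gives $G(\delta)\leq\delta-u+J(r)$. Hence $u\wedge J(r)\geq G(\delta)-\delta+u$, and $K_\rho(s)\leq\kappa'e^{(\delta-u-G(\delta))/\tau}$.
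\item If $u>\delta$, monotonicity and the previous case give $K_\rho(s)\leq K_\rho(\rho-\delta)\leq\kappa'e^{-G(\delta)/\tau}$.
\end{itemize}

\emph{Summing over the database.} Condition on $\mathcal{D}$ and put $\delta\coloneqq-\tau\Lambda_t^+-1/H$. If $\delta\leq0$ the proposition follows from $W_t\leq m+1$, so suppose $\delta>0$. By \eqref{eq:Lambda}, $-\tau\Lambda_t^+\leq s_t^+$, so $s_t>0$. Let $\rho_t$ be the largest level not exceeding $s_t$. Every level $\rho\geq\rho_t$ satisfies $\rho\geq s_t-1/H\geq\delta$, and
\[
\sum_{j=0}^me^{(\delta+s_j^+-\rho)/\tau}\leq e^{(\delta+1/H)/\tau}(m+1)e^{\Lambda_t^+}=m+1.
\]
Using $K_\rho(s_j)\leq K_\rho(s_j^+)$ and \eqref{eq:claim}, the expected number of entries in the lists probed on all these levels is at most $2H\kappa'(m+1)e^{-G(\delta)/\tau}$. By lemma \ref{lem:filter}(ii),
\begin{equation}\label{eq:miss}
\mathbb{P}(\text{no list probed on level $\rho_t$ holds $\xi_t$}\mid\mathcal{D})\leq he^{-2/\tau}\leq e^{-1/\tau}.
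\end{equation}
This bound holds whenever $s_t\geq0$. On the event in \eqref{eq:miss} we use $W_t\leq m+1$. Since $G(\delta)\leq1$, we obtain $\E[W_t\mid\mathcal{D}]\leq(2H\kappa'+1)(m+1)e^{-G(\delta)/\tau}$, as required.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:negative}]
Form a graph on the $m+1$ i.i.d.\ vectors $\phi(Z),\phi(\xi_1),\ldots,\phi(\xi_m)$, joining two when their inner product is at least $-\tau$. The sum of the vectors in an independent set of size $l$ has squared norm at most $l-l(l-1)\tau$, so $l\leq1+1/\tau$. The Caro--Wei inequality states that the sum of $1/(1+\text{degree})$ over the vertices of a graph is at most its independence number \citep{alon2016}. Let $D$ be the degree of $\phi(Z)$. By exchangeability,
\begin{equation}\label{eq:carowei}
\E\left[\frac{m+1}{1+D}\right]\leq1+\frac1\tau.
\end{equation}
Put $S\coloneqq\sum_{j=0}^me^{(s_j-s_0)/\tau}$. Keeping the term $j=0$ and the $D$ neighbours of $\phi(Z)$ gives $S\geq e^{-1}(1+D)e^{-s_0^+/\tau}$. Since $e^{s_j^+/\tau}\leq e^{s_j/\tau}+1$,
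\[
\sum_{j=0}^me^{(s_j^+-s_0^+)/\tau}\leq S+(m+1)e^{-s_0^+/\tau}\leq S\left(1+e\,\frac{m+1}{1+D}\right).
\]
Divide by $m+1$, take logarithms, and apply Jensen's inequality with \eqref{eq:carowei}.
\end{proof}

\subsection{Lower bounds}

The next lemma is the hypercontractive argument of \citet{andoni2017} and \citet{christiani2017}, in the form we need.

\begin{lem}\label{lem:hyper}
Let $X\sim\gamma$ and $Y\mid X\sim\mathcal{N}(\rho X,(1-\rho^2)\mathrm{Id})$. Let $(A_i,B_i)$ be a random finite family of pairs of subsets of $\R^d$, independent of $(X,Y)$. Suppose that $\E\sum_i\gamma(A_i)\leq e^{a/\tau}/p$ and $\E\sum_i\gamma(B_i)\leq e^{b/\tau}/p$, where $p\in(0,1]$. There is $w\geq1$, depending only on $a,b,\rho$, such that
\[
\mathbb{P}(X\in A_i\text{ and }Y\in B_i\text{ for some }i)^w\leq p^{-w}e^{J(\rho)/\tau}\,\E\sum_i\gamma(A_i)\gamma(B_i).
\]
\end{lem}
\begin{proof}
Put $c\coloneqq\sqrt{a/b}$. The two-function Gaussian hypercontractivity theorem \citep[sec.~11.1]{odonnell2014} gives, for fixed sets $A,B$,
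\[
\mathbb{P}(X\in A,Y\in B)\leq\gamma(A)^{1/(1+\rho c)}\gamma(B)^{1/(1+\rho/c)}.
\]
Define
\[
w_1\coloneqq\frac{\rho^2+\rho/c}{1-\rho^2},\qquad w_2\coloneqq\frac{\rho^2+\rho c}{1-\rho^2},\qquad w\coloneqq1+w_1+w_2=\frac{(1+\rho c)(1+\rho/c)}{1-\rho^2}.
\]
The hypercontractive bound equals $[\gamma(A)\gamma(B)]^{1/w}\gamma(A)^{w_1/w}\gamma(B)^{w_2/w}$. Sum over $i$, take expectations and apply H\"older's inequality. The result follows because $aw_1+bw_2=J(\rho)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:mixture}]
Put $L\coloneqq\lceil e^{1/\tau}\rceil$ and $m\coloneqq\lceil e^{(1+a+J(\rho))/\tau}\rceil$. Let $\Z$ be the disjoint union of $\R^d$ and $[0,L)$, and let $\data$ be the mixture of $\gamma$ and the uniform distribution on $[0,L)$, with weights $p$ and $1-p$. On $\R^d$, define $M$ and $\phi$ as in the Gaussian instance. For $z\in[l-1,l)$, let $M(z,\cdot)$ be uniform on $[l-1,l)$ and let $\phi(z)$ be the $l$th basis vector of $\R^L$. We regard $\R^d$ and $\R^L$ as orthogonal subspaces of the embedding space. If $p=1$ the second component is omitted.

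\emph{The risk.} Conditionally on $Z\in\R^d$, the risk tends to $\log(1/m+e^{-\rho/\tau})\leq-\rho/\tau+\log2$ as $d\to\infty$, as in lemma \ref{lem:gaussian}. Conditionally on $Z\in[0,L)$, Jensen's inequality bounds it by $\log(1/m+1/L+e^{-1/\tau})\leq-1/\tau+\log3$. So the risk bound holds for large $d$. The rest of the proof is valid for every $d$.

\emph{Queries in $[0,L)$.} Condition on the index, on $Z$, and on the set $S$ of those $j\in\{0,\ldots,m\}$ for which $\xi_j$ lies in the same unit interval as $Z$. The items $(\xi_j)_{j\in S}$ are then i.i.d., and $W_0$ is at least the number of them which are reached no later than $\xi_0$. By exchangeability, this number stochastically dominates the uniform distribution on $\{1,\ldots,|S|\}$. Its expected logarithm is therefore at least $|S|^{-1}\log(|S|!)\geq\log|S|-1$. By lemma \ref{lem:count},
\begin{equation}\label{eq:cluster}
\E\left[\left.\log\frac{W_0}{m+1}\,\right|Z\in[0,L)\right]\geq\log\frac{1-p}L-1=-\frac1\tau-O(1).
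\end{equation}

\emph{Queries in $\R^d$.} All probabilities are now conditional on $Z\in\R^d$. Put $F\coloneqq(p\tau)^we^{-J(\rho)/\tau}$, with $w$ as in lemma \ref{lem:hyper}. Define the \emph{head} of a probing sequence to be its longest initial segment over which the sum of $\gamma(B_i\cap\R^d)$ is at most $F$. Let $A_i$ be the set of $z\in\R^d$ whose head contains list $i$. Then $\sum_i\gamma(A_i)\gamma(B_i\cap\R^d)\leq F$, and admissibility gives the hypotheses of lemma \ref{lem:hyper}. So the probability that a list in the head holds $\xi_0$ is at most $\tau$. By Markov's inequality, the probability that the sequence has more than $n_0\coloneqq e^{a/\tau}/(p\tau)$ lists is also at most $\tau$.

Condition on the index and $Z$, and suppose that the sequence has at most $n_0$ lists and is longer than its head. Let $X$ count the entries which $\xi_1,\ldots,\xi_m$ contribute to the head and the next list. It is a sum of $m$ i.i.d.\ variables with values in $[0,n_0]$ and mean greater than $pF$. Hence $\mathrm{Var}(X)\leq n_0\E[X]$, and Chebyshev's inequality gives
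\[
\mathbb{P}\left(X<\frac{mpF}2\right)\leq\frac{4n_0}{mpF}\leq\frac{4e^{-1/\tau}}{p(p\tau)^{w+1}}\leq\tau
\]
for small $\tau$.

If no list in the head holds $\xi_0$, then either the head is the whole sequence and $W_0=m+1$, or $W_0\geq X\wedge(m+1)$. Thus $W_0\geq mpF/2$ with probability at least $1-3\tau$. Since $W_0\geq1$ and $\tau\log m=O(1)$,
\begin{equation}\label{eq:noise}
\E\left[\left.\log\frac{W_0}{m+1}\,\right|Z\in\R^d\right]\geq(1-3\tau)\log\frac{mpF}2-\log(m+1)\geq-\frac{J(\rho)}\tau-O\left(\log\frac1\tau\right).
\end{equation}
Averaging \eqref{eq:cluster} and \eqref{eq:noise} completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{thm:main}}

\emph{Upper bounds.} Let $\psi$ be a convex, non-decreasing, Lipschitz function on $(-\infty,1)$ with $\psi\leq G$. Use the ladder index with $(h,H)=(1,\lceil1/\tau\rceil)$. Proposition \ref{prop:ladder} and two applications of Jensen's inequality give
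\begin{equation}\label{eq:master}
\Cost\leq-\frac1\tau\,\psi\left(-\tau\E[\Lambda_0^+]-\frac1H\right)+Ch\log\frac1\tau.
\end{equation}
By proposition \ref{prop:negative}, it follows that $\limsup_{\tau\to0}\tau\Cost_\tau(\delta)\leq-\psi(\delta)$.

For $c\in[0,1]$ let $\psi_c(u)\coloneqq cu-\max_{0\leq r<1}\{cr-J(r)\}$. Then $\psi_c\leq0$ on $(-\infty,0]$, and for $0\leq s\leq u<1$,
\[
s+J\left(\frac{u-s}{1-us}\right)\geq cs+J(u-s)\geq\psi_c(u).
\]
So $\psi_c\leq G$. With $\psi_1(u)=u-\Delta$, \eqref{eq:master} and proposition \ref{prop:negative} give (i), and hence the upper bound in (ii) when $4ab\geq1$. If $4ab<1$ and $\delta\leq\delta_*$, then $c\coloneqq J'(\delta)\leq1$ and $\psi_c(\delta)=J(\delta)$. This gives the other upper bound in (ii).

For (iii), extend $\Psi$ by zero to $(-\infty,0]$. At $\delta_1$, both branches have value $(1-2a)/2$ and slope $(1+2a)^2/(8a)$. So $\Psi$ is convex, non-decreasing and Lipschitz, and it remains to check that $\Psi\leq G$. When $a=b$ we have $J(r)=2ar/(1-r)$. Putting $q\coloneqq\sqrt{2a/(1-\delta)}$,
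\[
G(\delta)=\min_{0\leq s\leq\delta}\left\{s+\frac{q^2(1+\delta)}{1+s}-q^2\right\}.
\]
The expression in braces is convex in $s>-1$, with unconstrained minimiser $q\sqrt{1+\delta}-1$.
\begin{itemize}
\item This minimiser is at most $0$ exactly when $\delta\leq\delta_1$. Then $G(\delta)=J(\delta)=\Psi(\delta)$.
\item If it is at least $\delta$, then $G(\delta)=\delta\geq\Psi(\delta)$.
\item Otherwise $\delta>\delta_1$, $q<\sqrt{1+\delta}$ and $\delta-G(\delta)=(\sqrt{1+\delta}-q)^2$. The inequality of arithmetic and geometric means gives
\[
\sqrt{1+\delta}-q\leq\frac1{2q}+\frac{q(1+\delta)}2-q=\frac{1-2a}{2q}.
\]
Hence $\delta-G(\delta)\leq(1-2a)^2(1-\delta)/(8a)=\delta-\Psi(\delta)$.
\end{itemize}

\emph{Lower bounds.} If $p\rho+1-p>\delta$, the instance of proposition \ref{prop:mixture} has risk at most $-\delta/\tau$ for small $\tau$. Therefore
\[
\liminf_{\tau\to0}\tau\Cost_\tau(\delta)\geq-\{pJ(\rho)+1-p\}.
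\]
Taking $\rho=0$ and $p\uparrow1-\delta$ gives the lower bound $-\delta$. Taking $p=1$ and $\rho\downarrow\delta$ gives $-J(\delta)$. In case (iii) with $\delta>\delta_1$, taking $\rho=\delta_1$ and $p\uparrow(1-\delta)/(1-\delta_1)$ gives $-\Psi(\delta)$, because the second branch of $\Psi$ is the line through $(\delta_1,J(\delta_1))$ and $(1,1)$. These match the upper bounds. Finally, $\Delta$ is optimal in (i) because it is zero when $4ab\geq1$, and $-J(\delta_*)=-\delta_*+\Delta$ when $4ab<1$. \qed

\section{Proof for section \ref{sec:discussion}}

\begin{proof}[Proof of theorem \ref{thm:combined}]
Let $X_j\coloneqq1\wedge e^{(s_j-s_0)/\tau}$. Given $(Z,\xi_0)$, the variables $X_1,X_2,\ldots$ are i.i.d.\ with some mean $w\in[0,1]$. Since $s_\star\geq\max(s_0,s_j)$ for $j\leq m$, we have $(m+1)e^{\Lambda_\star}\leq1+\sum_{j=1}^mX_j$. Applying in turn Jensen's inequality, the fact that $(1+mw)/(m+1)$ is non-increasing in $m$, and lemma \ref{lem:count}, we get
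\[
\E[\Lambda_\star]\leq\E\left[\log\frac{1+mw}{m+1}\right]\leq\E\left[\log\frac{1+kw}{k+1}\right]\leq\E\left[\log\frac{1+\sum_{j=1}^kX_j}{k+1}\right]+\log2\leq R(\phi;k,\tau)+\log2.
\]
As $\star$ is a function of $\mathcal{D}$, \eqref{eq:pointwise} holds with $t=\star$. Combining it with the last display and \eqref{eq:uniform} proves the first claim.

The same argument with every $s_j$ replaced by $s_j^+$, followed by proposition \ref{prop:negative} with $k$ in place of $m$, gives
\[
\E[\Lambda_\star^+]\leq R(\phi;k,\tau)+\log2+\log\{1+e(1+1/\tau)\}.
\]
The second claim follows from proposition \ref{prop:ladder} with $t=\star$, the bound $G(u)\geq u-\Delta$, and \eqref{eq:uniform}.
\end{proof}

\end{document}
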